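# The Effective Number of Observations in Regression Estimation under Strong Mixing of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract**— Modha and Masry proved a Bernstein inequality and a regression risk bound in which $N$ observations with strong mixing coefficient $\bar\alpha e^{-cj^\beta}$ count as about $N^{\beta/(\beta+1)}$ independent ones. Their proofs use only the dependence between the past and *one* future observation. We show that, under this weaker hypothesis, no estimator attains an effective number of larger order for all lists of models. If the same decay is assumed between the past and any $p$ future observations, where $2\le p\le N^\gamma$ and $\gamma<\min\{\beta,1/\beta\}$, the exact order is $(pN\ln N)^{\beta/(\beta+1)}$, both for regression and for the Bernstein inequality. The lower bound uses noiseless parity functions in a dimension that grows with $N$. We also find the minimax risk, up to constants, for the worst list of $e^L$ bounded functions with unknown design. It is $\min\{1,L(L+\ln N)^{1/\beta}/N\}$ for $p=1$, and $L(\ln N)^{1/\beta}/N$ for $p\ge2$ as long as $L\le N^{\beta/(\beta+1)}$.

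**Index Terms**— Bernstein inequality, effective number of observations, minimax lower bounds, minimum complexity regression estimation, mixing processes.

## I. INTRODUCTION

Let $\{Z_i=(X_i,Y_i)\}_{i=-\infty}^\infty$ be stationary, with $X_1\in\mathbb R^d$ and $Y_1\in[0,1]$. Write

$$f^*(x)=E[Y_1\mid X_1=x],\qquad r(f,g)=\int(f-g)^2\,dP_X .$$

We are given $Z_1,\dots,Z_N$ and a list of functions $f_\theta$ with complexities $L(\theta)$. We seek an estimator $\hat f_N$ such that

$$E\,r(\hat f_N,f^*)\le K_0\inf_\theta\left\{r(f_\theta,f^*)+\frac{L(\theta)}{\bar N}\right\},\tag{1}$$

where $K_0$ is a constant and the *effective number of observations* $\bar N$ is as large as possible.

For independent observations, Barron [2] obtained $\bar N=N$. For processes with strong mixing coefficient at most $\bar\alpha e^{-cj^\beta}$, Modha and Masry [15] obtained $\bar N$ of order $N^{\beta/(\beta+1)}$ from a Bernstein inequality with the same effective number. This quantity has since been widely used in learning theory; see [7] and [19]. Merlevède, Peligrad, and Rio [13], [14] later raised the power of $N$ in the tail bound to $\min\{\beta,1\}$, up to logarithms. The power $\beta/(\beta+1)$ might therefore seem to be an accident of one blocking scheme.

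The two arguments, however, use different information. The proof in [15] bounds covariances between the past and a single later observation, whereas [13] and [14] use long blocks of later observations. Coefficients that involve only $p$ future observations are standard in limit theory [5], [16]. In this paper, we determine the best order of $\bar N$ as a function of $p$. For every fixed $p$, the power $\beta/(\beta+1)$ is exact. To improve it, one must assume mixing for polynomially many future observations at once.

In Section II, we state the results for regression and prove the upper bounds. For $p=1$, minimum complexity estimation is minimax over the worst finite lists, and the right penalty grows like $L^{1+1/\beta}/N$. For $p\ge2$, we use a median-of-means estimator of the type studied by Lecué and Lerasle [10]. For median-of-means under full strong mixing, see Lovas and Tukora [12].

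In Section III, we construct the examples. Repeating an observation over a block is a familiar source of lower bounds; see, for example, [4]. Under exponential mixing, blocks of polynomial length must be too rare to affect the risk in this way. Our main example has such blocks all the time, but hides them behind noise drawn from a random subspace. It uses limited independence from linear codes [1] and a second-moment calculation like that of the leftover hash lemma [9]. Rare persistent regimes were used for martingale tail bounds by Lesigne and Volný [11]. We know of no earlier lower bound, valid for all estimators, that matches the effective number of [15].

In Section IV, we prove a Bernstein inequality with effective number of order $(pN\ln N)^{\beta/(\beta+1)}$ for $2\le p\le N^\gamma$, $\gamma<\min\{\beta,1/\beta\}$, and show that this order is optimal. As in the theory of limited independence [18], we replace the exponential by a polynomial. We also show that the inequality of [15] has the optimal order under full strong mixing if, as there, $\bar\alpha$ may enter only through a polynomial prefactor.

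The Appendix states two standard facts.

## II. REGRESSION ESTIMATION UNDER MIXING OF FINITE ORDER

### A. Notions of Dependence

Let $\mathcal F_{-\infty}^i=\sigma(Z_t,\ t\le i)$.

*Definition 2.1:* For an integer $p\ge1$, the *mixing coefficient of order $p$* is

$$\alpha_p(j)=\sup_{j\le t_1<\dots<t_p}\ \sup_{A\in\mathcal F_{-\infty}^0,\ B\in\sigma(Z_{t_1},\dots,Z_{t_p})}|P(AB)-P(A)P(B)| .$$

The usual strong mixing coefficient, in which $B\in\sigma(Z_t,\ t\ge j)$, is denoted by $\alpha_\infty(j)$.

*Assumption 2.1:* For given $\bar\alpha,\beta,c>0$,

$$\alpha_p(j)\le\bar\alpha\exp(-cj^\beta),\qquad j\ge1 .$$

Let $\mathcal P_p$ be the class of stationary processes that satisfy this assumption, so that $\mathcal P_\infty\subset\dots\subset\mathcal P_2\subset\mathcal P_1$. The mixing results of [15] are stated for $\mathcal P_\infty$. Their proofs apply to $\mathcal P_1$, because mixing enters only in [15, Lemma 4.2], where the later factor depends on one observation.

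Set

$$N_1=N^{\beta/(\beta+1)},\qquad N_p=(pN\ln N)^{\beta/(\beta+1)}\quad(p\ge2),\tag{2}$$

and fix $0\le\gamma<\gamma_0=\min\{\beta,1/\beta\}$.

The letters $K$ and $\kappa$ denote positive constants that depend only on $\bar\alpha,\beta,c,\gamma$ and may change from line to line. The constants implicit in $\asymp$ and in "$N$ large" depend on the same quantities. In particular, they do not depend on $p$ or $d$.

A *normalized sequence* is a sequence $U_i=\psi(Z_i)$ with $|U_1|\le1$ and $EU_1=0$. We write $\sigma^2=EU_1^2$ and $\bar U_N=N^{-1}\sum_{i=1}^NU_i$.

### B. The Effective Number of Observations

A *list* is a countable family of measurable functions $f_\theta:\mathbb R^d\to[0,1]$ with complexities $L(\theta)\ge1$ such that $\sum_\theta e^{-L(\theta)}\le1$. An *estimator* is any measurable rule based on the list and on $Z_1,\dots,Z_N$. Its output need not belong to the list.

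**Theorem 2.1 Lower Bound:** Let $N$ be large and $1\le p\le N^\gamma$. There are an integer $d\le KN_p$ and a stationary $16N$-dependent process $\{X_i\}$, with $X_1$ uniform on $\{0,1\}^d$, with the following properties. For $\theta\in\{0,1\}^d$, let $f_\theta(x)=\theta\cdot x\bmod2$ and $Y_i=f_\theta(X_i)$. Then $\{X_i,Y_i\}\in\mathcal P_p$ for every $\theta$, and every estimator satisfies

$$\max_\theta E\,r(\hat f_N,f_\theta)\ge\frac18 .$$

The proof is in Section III-B. Taking $L(\theta)=d$ shows that (1) can hold for all lists and all processes in $\mathcal P_p$ only if $\bar N\le8K_0KN_p$. Part b) of the next theorem shows that this order is attained.

Given a function $\varphi$ and a constant $\Lambda$, let $\hat f_N=f_{\hat\theta}$, where

$$\hat\theta\in\arg\min_\theta\left\{\frac1N\sum_{i=1}^N[Y_i-f_\theta(X_i)]^2+\Lambda\varphi(L(\theta))\right\}.\tag{3}$$

**Theorem 2.2 Upper Bounds:** Let $N$ be large. Suppose that either

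a) the process is in $\mathcal P_1$ and $\varphi(x)=x(x+\ln N)^{1/\beta}/N$, or

b) the process is in $\mathcal P_p$, where $1\le p\le N^\gamma$, and $\varphi(x)=x/N_p$.

Then, for a suitable constant $\Lambda$ and for every list,

$$E\,r(\hat f_N,f^*)\le\inf_\theta\{3r(f_\theta,f^*)+K\varphi(L(\theta))\}.$$

*Proof:* We first show that, for some constant $K_1$, every normalized sequence satisfies

$$P\{\bar U_N>\sigma^2/4+K_1\varphi(x)\}\le Ke^{-x},\qquad x\ge1.\tag{4}$$

In case a), apply Lemma 4.1 with

$$k=\lceil((x+2\ln N)/c)^{1/\beta}\rceil,\qquad \tau=1/N,\qquad \lambda=N/(4k).$$

Markov's inequality gives $P\{\bar U_N>\sigma^2/4+4kx/N\}\le(e^2+8\bar\alpha)e^{-x}$. In case b), apply Markov's inequality to (11) with $\lambda=\bar N/4$.

The rest follows the scheme of [2] and [15]. Put $r_\theta=r(f_\theta,f^*)$ and $\ell_\theta=(Y-f_\theta(X))^2-(Y-f^*(X))^2$. Let $\hat r_\theta$ be the sample mean of $\ell_\theta$. We have $|\ell_\theta|\le1$, $E\ell_\theta=r_\theta$, and $E\ell_\theta^2\le4r_\theta$. Hence $\pm(\ell_\theta-r_\theta)/2$ define normalized sequences with $\sigma^2\le r_\theta$.

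In both cases $\varphi$ is increasing and unbounded, so the minimum in (3) is attained. Also, $\varphi(ux)\le u^{1+1/\beta}\varphi(x)$ for $u\ge1$. Let $\Lambda=2^{2+1/\beta}K_1$ and apply (4) at level $L(\theta)+x$, where $x\ge1$. With probability at least $1-Ke^{-x}$, simultaneously for all $\theta$,

$$|\hat r_\theta-r_\theta|\le r_\theta/2+\Lambda\varphi(L(\theta))+\Lambda\varphi(x).$$

On this event, (3) gives, for every $\theta$,

$$\tfrac12r_{\hat\theta}\le\hat r_\theta+\Lambda\varphi(L(\theta))+\Lambda\varphi(x)\le\tfrac32r_\theta+2\Lambda\varphi(L(\theta))+2\Lambda\varphi(x).$$

Since $\varphi(x)\le x^{1+1/\beta}\varphi(L(\theta))$, integrating the tail completes the proof. $\square$

### C. Minimax Risks and Rates of Convergence

For $M\ge2$, define

$$\mathcal R_p(N,M)=\sup_{\mathcal C}\ \inf_{\hat f_N}\ \sup_{P\in\mathcal P_p:\ f^*\in\mathcal C}E\,r(\hat f_N,f^*),$$

where $\mathcal C$ ranges over families of at most $M$ measurable $[0,1]$-valued functions, in any dimension.

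**Theorem 2.3 Minimax Risks:** Let $N$ be large and $L=\ln M$.

a) For all $M\ge2$,
$$\mathcal R_1(N,M)\asymp\min\{1,\ L(L+\ln N)^{1/\beta}/N\}.$$

b) If $2\le p\le\infty$ and $L\le N_1$, then
$$\mathcal R_p(N,M)\asymp L(\ln N)^{1/\beta}/N .$$

c) If $1\le p\le N^\gamma$, then $\mathcal R_p(N,M)\le KL/N_p$, and $\mathcal R_p(N,M)\ge1/8$ whenever $L\ge KN_p$.

For part b) we need one more estimator.

*Lemma 2.1:* Let $N$ be large and $\ln N\le L\le N_1$. For every family $\mathcal C$ of at most $e^L$ measurable $[0,1]$-valued functions, there is an estimator such that, on $\mathcal P_2$,

$$E\,r(\hat f_N,f^*)\le2\min_{f\in\mathcal C}r(f,f^*)+K\delta,\qquad\delta=L(\ln N)^{1/\beta}/N .$$

*Proof:* Let $n=\lceil\max\{(8L/c)^{1/\beta},N/L\}\rceil$. Since $L\le N_1$, we have $n\le KN/L$. Let $q$ be the largest odd integer not exceeding $N/(2n)$, so that $q\ge\kappa L$. Use the blocks

$$I_b=\{(2b-2)n+1,\dots,(2b-1)n\},\qquad 1\le b\le q.$$

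Let $V_b$ be the mean of a normalized sequence over $I_b$. Bound its covariances by $\sigma^2$ at lags below $(2\ln N/c)^{1/\beta}$, and by $4\bar\alpha N^{-2}$ at the other lags (Lemma A1). This gives

$$EV_b^2+N^{-2}\le K_2\,\delta(\sigma^2+\delta)$$

for a constant $K_2$.

Let $\mathcal G_b=\mathcal F_{-\infty}^{(2b-1)n}$ and $G_b=\{E[V_b^2\mid\mathcal G_{b-1}]\le EV_b^2+N^{-2}\}$. The variable $V_b^2$ is an average of products of two terms, so Lemma A1 yields

$$P(G_b^c)\le4N^2\alpha_2(n)\le4\bar\alpha N^2e^{-8L}.$$

Put $u=\sigma^2/32+K_3\delta$, where $K_3\ge1$. On $G_b$, Chebyshev's inequality gives $P\{|V_b|>u\mid\mathcal G_{b-1}\}\le16K_2/K_3$. Condition successively and take a union over all majorities of the blocks. For a large enough constant $K_3$,

$$P\{|\operatorname{median}_bV_b|>u\}\le2^q(16K_2/K_3)^{q/2}+4\bar\alpha N^3e^{-8L}\le Ke^{-3L}.\tag{5}$$

Let $\Delta(f,g)=-\Delta(g,f)$ be the median of the block means of $(Y-f(X))^2-(Y-g(X))^2$. Let $\hat f_N$ minimize $\max_{g\in\mathcal C}\Delta(f,g)$ over $f\in\mathcal C$. Write $r_g=r(g,f^*)$, and let $f_0\in\mathcal C$ attain the least value $r_0$.

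Half the centered loss difference of $g$ and $f_0$ is a normalized sequence with $\sigma^2\le r(g,f_0)\le4r_g$. By (5), with probability at least $1-K/N$,

$$|\Delta(g,f_0)-r_g+r_0|\le r_g/4+2K_3\delta\qquad\text{for all }g\in\mathcal C .$$

On this event,

$$\tfrac34r_{\hat f_N}-r_0-2K_3\delta\le\Delta(\hat f_N,f_0)\le\max_g\Delta(f_0,g)\le\tfrac14r_0+2K_3\delta .$$

Since $r_{\hat f_N}\le1$ always and $\delta\ge1/N$, the lemma follows. $\square$

*Proof of Theorem 2.3:* Give every function the complexity $L+1$. The upper bounds in a) and c) follow from Theorem 2.2. The upper bound in b) follows from a) if $L\le\ln N$, and from Lemma 2.1 otherwise. The lower bound in c) is Theorem 2.1.

For the lower bound in b), apply Lemma 3.4 with

$$d=\lfloor\log_2M\rfloor,\qquad k=\left\lfloor\left(\frac{\ln N}{2c(\beta+1)}\right)^{1/\beta}\right\rfloor .$$

For large $N$, we have $kd/N\le2kN^{-1/(\beta+1)}\le\min\{1,\bar\alpha e^{-ck^\beta}\}$. The processes of that lemma are thus in $\mathcal P_\infty$, and the bound follows.

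For the lower bound in a), use the bound just proved when $L\le\ln N$, and use Lemma 3.3 when $L>\ln N$. $\square$

Fix $s>0$. Say that a list *resolves $f^*$ at rate $s$* if, for every $u\ge1$, some $\theta$ has $L(\theta)\le u$ and $r(f_\theta,f^*)\le u^{-s}$.

*Corollary 2.1:* Fix $s$ and a finite $p$. For a given list, consider the minimax risk over the processes in $\mathcal P_p$ whose regression function it resolves at rate $s$. The supremum of this risk over all lists, in all dimensions, is $N^{-e_p+o(1)}$, where

$$e_1=\frac{s\beta}{s\beta+\beta+1},\qquad e_p=\min\left\{\frac s{s+1},\ \frac{s\beta}{\beta+1}\right\}\quad(p\ge2).\tag{6}$$

*Proof:* Here constants may also depend on $s$. For $p=1$, the upper bound is Theorem 2.2 a) with $u=N^{e_1/s}$. For $p\ge2$, let $u=\min\{N^{1/(s+1)},N_1\}$ and apply Lemma 2.1 to the at most $e^u$ functions of complexity at most $u$.

For the lower bounds, take $M$ regression functions, each within $(\ln M+1)^{-s}$ of a common constant in the sense of $r$. Give the constant the complexity $1$, and the other functions the complexity $\ln M+1$. This list resolves each of the $M$ functions at rate $s$.

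For $p=1$, Lemma 3.3 supplies such functions with $\ln M\asymp N^{e_1/s}$ and $\epsilon\asymp N^{-e_1}$. For $p\ge2$, multiply the functions and responses of Theorem 2.1 by $(d+1)^{-s/2}$. This gives the lower bound $\kappa N_p^{-s}$. Finally, Lemma 3.4 with $k=1$ and $d=\lfloor\kappa N^{1/(s+1)}\rfloor$ gives a lower bound of order $N^{-s/(s+1)}$. $\square$

### D. Discussion

*Remark 2.1:* The penalty $L/N_1$ of [15] is the chord of the convex function $L^{1+1/\beta}/N$ over $0\le L\le N_1$. For $p=1$, it therefore has the best order among penalties proportional to $L$, although it overcharges small models. In the setting of Corollary 2.1 it yields the exponent $s\beta/((s+1)(\beta+1))$. For $s=\beta=1$ this is $1/4$, while $e_1=1/3$ and $e_2=1/2$.

*Remark 2.2:* At $L=N_1$, the minimax risk is of constant order for $p=1$, and of order $N^{-1/(\beta+1)}(\ln N)^{1/\beta}$ for $p=2$. For any fixed $p$, multiplying this $L$ by a suitable constant times $(\ln N)^{\beta/(\beta+1)}$ makes the risk constant again.

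*Remark 2.3:* Theorem 2.1 does not say that $N_1$ is optimal on $\mathcal P_\infty$ with $\bar\alpha$ fixed. On that class, letting $\gamma\uparrow\gamma_0$ in Theorem 2.2 b) gives every power of $N$ below $\min\{\beta,1\}$. Thus (2) interpolates between the power in [15] and the power in [13], [14].

*Remark 2.4:* The dimension grows with $N$ in Theorem 2.1 and with $M$ in Lemma 3.3. We make no optimality claim for the neural network rate of [15, Theorem 2.1] in fixed dimension. In Theorem 2.1, the entire law of $\{X_i\}$ may be known to the estimator. In Lemma 3.3, the law of $X_1$ varies with $f^*$ and is unknown, as [15] permits.

## III. LOWER BOUNDS

### A. Stationary Blocks

We cut time into blocks by the sliding minimum device of [17]. Let $\{\omega_t\}$ be i.i.d. uniform on $[0,1]$, and let $\pi(t)$ be the index in $\{t-k+1,\dots,t\}$ at which $\omega$ is smallest. We call $\pi$ a *selector of width $k$*.

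*Lemma 3.1:* The number $J$ of distinct values among $\pi(1),\dots,\pi(N)$ satisfies $EJ\le1+2N/k$ and $P\{J>1\}\le2N/k$.

*Proof:* We have $\pi(t+1)\ne\pi(t)$ exactly when the smallest of $\omega_{t-k+1},\dots,\omega_{t+1}$ is the first or the last. This event has probability $2/(k+1)$. Sum over $t$. $\square$

### B. Proof of Theorem 2.1

All linear algebra here is over $\mathbb F_2$. Set

$$k=\lceil N_p^{1/\beta}\rceil,\qquad l=1+\lceil(p-1)\log_2k\rceil,\qquad h=\left\lceil2\log_2\frac{e^{ck^\beta}}{\min\{1,\bar\alpha\}}\right\rceil,$$

$$d=h+\lceil8l(1+2N/k)\rceil+2.\tag{7}$$

Since $\gamma<\beta$, we have $k\le N$ for large $N$. By (2), $lN\le KN_p^{1+1/\beta}$. Hence $d\le KN_p$.

Choose $g_0,\dots,g_{k-1}\in\mathbb F_2^l$ so that any $p$ or fewer of them are linearly independent. This can be done one vector at a time, because each new vector must avoid at most $k^{p-1}<2^l$ sums of earlier ones.

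Take the following mutually independent objects:

- selectors $\pi$ and $\pi'$ of widths $k$ and $16N$;
- i.i.d. uniform $d\times l$ matrices $\Xi_t$;
- i.i.d. uniform $d\times h$ matrices $H_t$;
- i.i.d. uniform vectors $\xi_t\in\mathbb F_2^h$.

Define

$$W_t=\Xi_{\pi(t)}\,g_{t-\pi(t)},\qquad X_t=W_t+H_{\pi'(t)}\,\xi_t .\tag{8}$$

The process $\{X_t\}$ is stationary and $16N$-dependent. Each block of $W$ contributes at most $l$ new directions. The second term in (8) conceals the blocks, and contributes at most $h$ directions as long as $\pi'$ does not change.

*Lemma 3.2:* Any $p$ distinct terms of $\{X_t\}$ are independent and uniform. Moreover, $\alpha_p(j)=0$ for $j\ge k$, and $\alpha_p(j)\le2^{-h/2}$ for all $j\ge1$.

*Proof:* Fix $1\le t_1<\dots<t_p$, and write $\mathbf W=(W_{t_i})_{i\le p}$ and $\mathbf X=(X_{t_i})_{i\le p}$. Condition on $\pi$. Times with different values of $\pi$ use independent matrices. Times with the same value apply one uniform matrix to linearly independent vectors. Hence $\mathbf W$ is uniform on $(\mathbb F_2^d)^p$. It is independent of the second term in (8), so $\mathbf X$ is uniform too.

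If $t_1\ge k$, then every $\pi(t_i)\ge1$. The same argument then applies conditionally on all the objects other than $\{\Xi_t\}_{t\ge1}$. These determine $\{X_t\}_{t\le0}$, so $\mathbf X$ is independent of the past.

For general $t_1\ge1$, let $\mathcal G$ be generated by all the objects other than $\{\xi_t\}_{t\ge1}$. It contains the past. Expand a centered real function $F$ on $(\mathbb F_2^d)^p$ as

$$F=\sum_{a\ne0}\hat F(a)\chi_a,\qquad\chi_a(\mathbf x)=(-1)^{\sum_ia_i\cdot x_i}.$$

Averaging over $\xi_{t_1},\dots,\xi_{t_p}$ gives

$$E[F(\mathbf X)\mid\mathcal G]=\sum_{a\ne0}\hat F(a)\chi_a(\mathbf W)I_a,\qquad I_a=\prod_{i=1}^p1\{H_{\pi'(t_i)}^{\mathsf T}a_i=0\}.$$

The vector $\mathbf W$ is uniform and independent of the family $\{I_a\}$. Also $EI_a\le2^{-h}$, since some $a_i$ is nonzero. By orthogonality of characters,

$$E\big(E[F(\mathbf X)\mid\mathcal G]\big)^2=\sum_{a\ne0}\hat F(a)^2EI_a\le2^{-h}EF(\mathbf X)^2 .$$

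Take $F$ to be a centered indicator and apply the Cauchy–Schwarz inequality. $\square$

By the choice of $h$, the process $\{X_t\}$ satisfies Assumption 2.1. So does $\{X_t,f_\theta(X_t)\}$, which generates the same $\sigma$-algebras.

By Lemma 3.1 and Markov's inequality, with probability at least $3/4$ the selector $\pi'$ is constant on $\{1,\dots,N\}$ and $\pi$ takes at most $8(1+2N/k)$ values there. Let $S$ be the span of $X_1,\dots,X_N$. Then (7) and (8) give

$$P\{\dim S\le d-2\}\ge3/4.\tag{9}$$

Let $\theta$ be uniform on $\mathbb F_2^d$ and independent of $\{X_t\}$. Given the sample, $\theta$ is uniform on a coset of $S^\perp$. For each $x\notin S$, the value $f_\theta(x)$ is then a fair bit, so every estimator has conditional mean squared error at least $1/4$ at $x$. By (9), the risk averaged over $\theta$ is at least $\frac34\cdot\frac34\cdot\frac14>\frac18$. This proves Theorem 2.1. $\square$

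### C. Examples for Smaller Lists

In the next example, each irrelevant coordinate has a small chance of imitating the relevant one throughout the sample.

*Lemma 3.3:* There are constants $L_0$ and $\kappa$ with the following property. Let $L=\ln M\ge L_0$ and $0<\epsilon\le\kappa\min\{1,L^{1+1/\beta}/N\}$. Then there are $M$ finitely dependent processes in $\mathcal P_1$, with regression functions $f_1,\dots,f_M$ on $\{0,1\}^M$, such that every estimator has risk at least $\epsilon/64$ under one of them. There is also a constant function $b$ with $r(b,f_\theta)\le\epsilon$ under the $\theta$th process, for every $\theta$.

*Proof:* Let $k=\lfloor(L/(8c))^{1/\beta}\rfloor$ and $w=\min\{1,\bar\alpha^2\}e^{-2ck^\beta}$. Choose $L_0$ and $\kappa$ so that $k\ge1$ and $\epsilon\le\min\{1/2,\ kL/(8N)\}$.

*1) Construction.* Take three independent binary processes:

- $C'_t$ is the maximum of the last $k$ terms of an i.i.d. binary sequence, chosen so that $P\{C'_t=1\}=\epsilon$.
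- $C''_t$ is i.i.d. Bernoulli$(\epsilon)$.
- $S_t=s_{\pi'(t)}$, where the $s_t$ are i.i.d. Bernoulli$(w)$ and $\pi'$ is an independent selector of width $16N$.

Put $C_t=S_tC'_t+(1-S_t)C''_t$. Each $C_t$ is Bernoulli$(\epsilon)$, and

$$q_0:=P\{C_1=\dots=C_N=0\}\ge\tfrac78w(1-\epsilon)^{N/k+1}\ge\tfrac14\min\{1,\bar\alpha^2\}e^{-L/2}.\tag{10}$$

By increasing $L_0$, we may assume that $(M-1)q_0\ge1$.

For the $\theta$th process, let the $Y_t$ be i.i.d. fair bits and the $B_t^{(i)}$ i.i.d. Bernoulli$(\epsilon)$. Let $C^{(i)}$, $i\ne\theta$, be copies of $C$. All these sequences are mutually independent. Set $C^{(\theta)}\equiv0$ and

$$X_t^{(i)}=Y_tB_t^{(i)}+(1-Y_t)C_t^{(i)},\qquad1\le i\le M .$$

At a fixed time, the coordinates with $i\ne\theta$ are i.i.d. Bernoulli$(\epsilon)$ and independent of $(X_t^{(\theta)},Y_t)$. The coordinate $X_t^{(\theta)}$ is Bernoulli$(\epsilon/2)$. Hence

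$$f_\theta(x)=b+(1-b)x_\theta,\qquad b=\frac{1-\epsilon}{2-\epsilon}\le\frac12,$$

and $r(b,f_\theta)\le\epsilon$.

*2) Mixing.* Let $\mathcal A$ be generated by all the $S_t$ and by $\{C'_t,C''_t\}_{t\le0}$. For $j\ge1$ and centered $F(C_j)$,

$$E[F(C_j)\mid\mathcal A]=S_j\,E[F(C'_j)\mid C'_t,\ t\le0].$$

This vanishes if $j\ge k$, and its second moment is always at most $wEF(C_j)^2$. The maximal correlation between $\mathcal A$ and $\sigma(C_j)$ is therefore at most $\sqrt w\,1\{j<k\}$. For the i.i.d. sequences, the corresponding maximal correlations are zero. By Lemma A2,

$$\alpha_1(j)\le\sqrt w\,1\{j<k\}\le\bar\alpha e^{-cj^\beta}.$$

*3) Risk.* Let $\theta$ be uniform, and reveal all of $Y_t,B_t^{(i)},C_t^{(i)}$ for $1\le t\le N$. Let $\Theta_0$ be the set of $i$ for which $C^{(i)}$ vanishes on this interval. The likelihood of $\theta$ is zero outside $\Theta_0$ and constant on it, so the posterior is uniform on $\Theta_0$. Moreover,

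$$P\{|\Theta_0|\ge2\}=1-(1-q_0)^{M-1}\ge1/2 .$$

Write $r_\theta(g)$ for the error of a function $g$ under the $\theta$th process, and let $\theta\ne\theta'$. The pointwise minimum of the two laws of $X_1$ gives mass $\epsilon(1-\epsilon)\ge\epsilon/2$ to $\{x_\theta\ne x_{\theta'}\}$. On that set,

$$(g-f_\theta)^2+(g-f_{\theta'})^2\ge(1-b)^2/2\ge1/8.$$

Thus $r_\theta(g)+r_{\theta'}(g)\ge\epsilon/16$. Averaging over pairs in $\Theta_0$ shows that the posterior risk is at least $\epsilon/32$ whenever $|\Theta_0|\ge2$. The lemma follows. $\square$

The last example is a stationary form of block repetition.

*Lemma 3.4:* Let $d,k\ge1$ be integers with $kd\le N$. There are $2^d$ stationary processes with $\alpha_\infty(j)\le(kd/N)1\{j<k\}$ and $r(0,f^*)\le kd/N$, such that every estimator has risk at least $kd/(64N)$ under one of them.

*Proof:* Let the $\zeta_t$ be i.i.d., equal to each of $1,\dots,d$ with probability $1/(4N)$ and to $0$ otherwise. Let $X_t$ be the most recent nonzero value among $\zeta_{t-k+1},\dots,\zeta_t$, or $0$ if there is none. Let $Y_t=f(X_t)$, where $f:\{0,\dots,d\}\to\{0,1\}$ and $f(0)=0$. Then $r(0,f)\le P\{X_1\ne0\}\le kd/(4N)$.

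Clearly $\alpha_\infty(j)=0$ for $j\ge k$. Outside an event of probability at most $kd/(4N)$, the sequence $\{X_t\}_{t\ge1}$ agrees with a fixed function of $\{\zeta_t\}_{t\ge1}$. Hence $\alpha_\infty(1)\le kd/(2N)$.

Each $i\in\{1,\dots,d\}$ has $P\{X_1=i\}\ge k/(8N)$, and is absent from the sample with probability at least $1/2$. When $f$ is chosen uniformly, the average risk is therefore at least $d\cdot\frac k{8N}\cdot\frac12\cdot\frac14$. $\square$

## IV. BERNSTEIN INEQUALITIES UNDER MIXING OF FINITE ORDER

**Theorem 4.1 Bernstein Inequality:** There are constants $\kappa,\eta>0$ with the following property. Let $N$ be large, $1\le p\le N^\gamma$, and $\bar N=\kappa N_p$. For every process in $\mathcal P_p$ and every normalized sequence,

$$Ee^{\lambda\bar U_N}\le\exp\left(\frac{\lambda^2\sigma^2}{\bar N}+e^{-N^\eta}\right),\qquad|\lambda|\le\bar N .\tag{11}$$

Consequently, for all $\zeta>0$,

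$$P\{\bar U_N\ge\zeta\}\le2\exp\left(-\frac{\zeta^2\bar N}{4\sigma^2+2\zeta}\right).\tag{12}$$

**Theorem 4.2 Optimality:** Let $N$ be large.

a) If $1\le p\le N^\gamma$, some process in $\mathcal P_p$ has a normalized $\pm1$-valued sequence with $P\{\bar U_N=1\}\ge e^{-KN_p}$.

b) There is a stationary centered $\pm1$-valued process with $\alpha_\infty(j)\le e^{KN_1}e^{-cj^\beta}$ and $P\{\bar U_N=1\}\ge e^{-KN_1}$, where $K$ depends only on $\beta$ and $c$.

*Remark 4.1:* Part a) shows that the order of $\bar N$ in (12) cannot be increased. Part b) concerns [15, Theorem 4.3] under its stated hypothesis of full strong mixing. There the effective number does not depend on $\bar\alpha$, which is allowed to be unknown, and the proof yields the prefactor $1+4e^{-2}\bar\alpha$. By b), any such inequality that holds for all $\bar\alpha$, with a prefactor bounded by a fixed polynomial in $\bar\alpha$, has effective number $O(N^{\beta/(\beta+1)})$.

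*Proof of Theorem 4.2:* a) Use the process (8). By (9), the expected number of nonzero vectors in $S^\perp$ exceeds $1$. Hence some $a\ne0$ has $P\{a\in S^\perp\}\ge2^{-d}$. Take $U_t=(-1)^{a\cdot X_t}$.

b) Let $U_t=s_{\pi(t)}$, where the $s_t$ are i.i.d. fair signs and $\pi$ is an independent selector of width $k=\lceil N^{1/(\beta+1)}\rceil$. Then

$$\alpha_\infty(j)\le1\{j<k\}\le e^{ck^\beta}e^{-cj^\beta}.$$

By Jensen's inequality and Lemma 3.1, $P\{\bar U_N=1\}=E2^{-J}\ge2^{-1-2N/k}$. $\square$

The proof of Theorem 4.1 rests on two lemmas. The first uses the interleaved blocks of Hoeffding [8], as does [15].

*Lemma 4.1:* Let $\{U_i\}$ be normalized, let $k\ge1$ be an integer, and let $\tau>0$. There is an event $G$ with $P(G^c)\le8N\alpha_1(k)/\tau$ such that

$$E[e^{\lambda\bar U_N}1_G]\le\exp(\lambda^2\sigma^2k/N+2N\tau),\qquad|\lambda|\le N/k .$$

*Proof:* Let $G_i$ be the event that

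$$|E[U_i\mid\mathcal F_{-\infty}^{i-k}]|\le\tau\quad\text{and}\quad E[U_i^2\mid\mathcal F_{-\infty}^{i-k}]\le\sigma^2+\tau.$$

By Lemma A1, $P(G_i^c)\le8\alpha_1(k)/\tau$. Let $G=\bigcap_{i=1}^NG_i$, $U'_i=U_i1_{G_i}$, and $t=\lambda k/N$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$E[e^{tU'_i}\mid\mathcal F_{-\infty}^{i-k}]\le\exp(t^2\sigma^2+2\tau).$$

Let $I$ be a residue class modulo $k$ in $\{1,\dots,N\}$. Successive conditioning gives

$$E\exp\Big(t\sum_{i\in I}U'_i\Big)\le\exp\big(|I|(t^2\sigma^2+2\tau)\big).$$

Hölder's inequality over the $k$ classes now gives

$$E\exp\Big(\frac tk\sum_{i=1}^NU'_i\Big)\le\exp\Big(\frac Nk(t^2\sigma^2+2\tau)\Big).$$

On $G$ we have $U'_i=U_i$ for $1\le i\le N$, and the lemma follows. $\square$

The second lemma is the source of the factor $p\ln N$ in (2).

*Lemma 4.2:* Let $\nu\ge2$ be even, let $\Phi\ge e^{12}\nu$, and let $\sigma^2,\varepsilon\in[0,1]$. Suppose that $|V|\le1$ and

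$$Ee^{\mu V}\le\exp(\mu^2\sigma^2/\Phi+\varepsilon),\qquad|\mu|\le\Phi.\tag{13}$$

Put $T=(\nu/4)\ln(\Phi/\nu)$. For $|t|\le T$, define

$$Q_t(v)=\sum_{i=0}^{\nu-1}\frac{(tv)^i}{i!}+e^{|t|}\frac{(tv)^\nu}{\nu!}.$$

Then $Q_t(v)\ge e^{tv}$ on $[-1,1]$, the absolute values of the coefficients of $Q_t$ sum to at most $e^{2|t|}$, and

$$EQ_t(V)\le\exp(2t^2\sigma^2/T+4\varepsilon).$$

*Proof:* The bound on the coefficients is immediate. Since $\nu$ is even, Taylor's formula gives

$$e^{tv}\le Q_t(v)\le e^{tv}+e^{|t|}(tv)^\nu/\nu!,\qquad|v|\le1.\tag{14}$$

Let $D=\Phi/\nu$ and $\mu=\nu\sqrt D\le\Phi$. By (13),

$$\frac{E(\mu V)^\nu}{\nu!}\le E\cosh(\mu V)-1\le e^{\nu\sigma^2+\varepsilon}-1\le e^{\nu+1}(\nu\sigma^2+\varepsilon).$$

Because $|t|\le T$ and $e\ln x\le x$,

$$e^{|t|}\left(\frac{e|t|}\mu\right)^\nu\le\frac{t^2}{T^2}\left(\frac{e\ln D^{1/4}}{D^{1/4}}\right)^\nu\le\frac{t^2}{T^2}.$$

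We have $3\nu\le T\le\Phi$. The last term of (14) therefore has expectation at most

$$e(t/T)^2(\nu\sigma^2+\varepsilon)\le t^2\sigma^2/T+3\varepsilon.$$

Also $Ee^{tV}\le\exp(t^2\sigma^2/T+\varepsilon)$ by (13). To conclude, use

$$e^x+y\le e^{x+y},\qquad x,y\ge0.\tag{15}$$

$\square$

*Proof of Theorem 4.1:* Inequality (12) follows from (11) by Markov's inequality with $\lambda=\zeta\bar N/(2\sigma^2+\zeta)$.

Call $\gamma\in[0,\gamma_0)$ *admissible* if assertion (11) holds for this $\gamma$ with some $\kappa$ and $\eta$. The assertion remains true when $\gamma$, $\kappa$, or $\eta$ is decreased. We show in three steps that every $\gamma$ is admissible.

*1) The value $\gamma=0$ is admissible.* Here $p=1$. Apply Lemma 4.1 with $k=\lceil N^{1/(\beta+1)}\rceil$ and $\tau=e^{-cN_1/4}$. Let $\bar N=\min\{1/2,c/4\}N_1\le N/k$. For $|\lambda|\le\bar N$,

$$Ee^{\lambda\bar U_N}\le\exp(\lambda^2\sigma^2/\bar N+2N\tau)+8\bar\alpha Ne^{-cN_1/2}.$$

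By (15), this implies (11).

*2) If $\gamma'$ is admissible, then so is every $\gamma\in[0,\gamma_0)$ with*

$$\frac\gamma{1+\gamma}<a:=\frac{(1+\gamma')\beta}{(\beta+1)^2}.\tag{16}$$

Step 1 covers $p=1$, so let $2\le p\le N^\gamma$. Set

$$k=\lceil N_p^{1/\beta}\rceil,\qquad\nu=2\lfloor p/2\rfloor,\qquad p'=\min\{p,\lfloor k^{\gamma'}\rfloor\}.$$

Then $k\ge(pN)^{1/(\beta+1)}$. Since $\gamma<\beta$, we also have $k=o(N)$ uniformly in $p$.

Let $\kappa',\eta'$ be the constants that belong to $\gamma'$. The process is in $\mathcal P_{p'}$, so the mean of any $n\ge k$ consecutive $U_i$ satisfies (13) with

$$\Phi=\kappa'(p'k)^{\beta/(\beta+1)},\qquad\varepsilon=e^{-k^{\eta'}}.$$

If $p'=p$, then

$$\Phi/p=\kappa'(k^\beta/p)^{1/(\beta+1)}\ge\kappa'N^{(\beta-\gamma)/(\beta+1)^2}.$$

Otherwise $p'\ge k^{\gamma'}/2$. As $a<1$, we then have

$$\Phi/p\ge(\kappa'/2)(pN)^a/p\ge(\kappa'/2)N^{a(1+\gamma)-\gamma}.$$

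Both powers of $N$ are positive, the second by (16). For large $N$, Lemma 4.2 therefore applies, and $T\ge\kappa p\ln N$.

Let $q=\lfloor N/(2k)\rfloor$. Split $\{1,\dots,N\}$ into $2q$ consecutive blocks whose lengths $n_j$ differ by at most one, so that $k\le n_j\le N/q$. Let $V_j$ be the block means. Put $t_j=2\lambda n_j/N$, and suppose that $|\lambda|\le qT/2$. Then $|t_j|\le2|\lambda|/q\le T$. By convexity,

$$e^{\lambda\bar U_N}\le\tfrac12\exp\Big(\sum_{j\text{ odd}}t_jV_j\Big)+\tfrac12\exp\Big(\sum_{j\text{ even}}t_jV_j\Big).$$

Consider either group of blocks and renumber it $1,\dots,q$. Its blocks are separated by at least $k$. Write

$$m_j=E\exp\Big(\sum_{i\le j}t_iV_i\Big),\qquad b_j=EQ_{t_j}(V_j)\in[0,e^{2|t_j|}].$$

Replace $e^{t_jV_j}$ by its majorant $Q_{t_j}(V_j)$. Every power $V_j^i$ with $i\le\nu$ is an average of products that are bounded by $1$ and involve at most $p$ observations. Applying Lemma A1 to each product gives

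$$m_j\le b_jm_{j-1}+4\alpha_p(k)\exp\Big(2\sum_{i\le j}|t_i|\Big).$$

Iterate from $m_0=1$, using $\sum|t_j|\le2|\lambda|$ and $\sum t_j^2\le4\lambda^2/q$. By Lemma 4.2,

$$m_q\le\prod_{j=1}^qb_j+4q\alpha_p(k)e^{4|\lambda|}\le\exp\left(\frac{8\lambda^2\sigma^2}{qT}+4q\varepsilon\right)+4q\bar\alpha e^{4|\lambda|-cN_p}.\tag{17}$$

Now $qT\ge\kappa pN\ln N/N_p^{1/\beta}=\kappa N_p$. We may thus choose $\bar N$ to be a constant multiple of $N_p$ with $\bar N\le\min\{qT,cN_p\}/8$. For some $\eta>0$ and all large $N$,

$$4N\varepsilon+4N\bar\alpha e^{-cN_p/2}\le e^{-N^\eta}.$$

Together with (15) and (17), this gives (11).

*3) Every $\gamma<\gamma_0$ is admissible.* Let $\gamma^*$ be the supremum of the admissible values, and suppose that $\gamma^*<\gamma_0$. The function $x/(1+x)^2$ is strictly increasing on $[0,1]$ and equals $\beta/(\beta+1)^2$ at $x=\gamma_0$. Hence the strict inequality (16) holds at $\gamma=\gamma'=\gamma^*$. By continuity, it holds for some admissible $\gamma'\le\gamma^*$ and some $\gamma\in(\gamma^*,\gamma_0)$. Step 2 then contradicts the definition of $\gamma^*$. $\square$

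## APPENDIX

*Lemma A1 [6, Theorem A.5]:* Let $\mathcal A$ and $\mathcal B$ be $\sigma$-algebras with $|P(AB)-P(A)P(B)|\le\alpha$ for all $A\in\mathcal A$ and $B\in\mathcal B$. If $F$ is $\mathcal A$-measurable, $G$ is $\mathcal B$-measurable, and both are bounded, then

$$|\operatorname{cov}(F,G)|\le4\alpha\|F\|_\infty\|G\|_\infty .$$

Taking $F$ to be the sign of $E[G\mid\mathcal A]-EG$ gives $E|E[G\mid\mathcal A]-EG|\le4\alpha\|G\|_\infty$.

The *maximal correlation* $\rho(\mathcal A,\mathcal B)$ is the supremum of $\|E[G\mid\mathcal A]\|_2$ over centered $\mathcal B$-measurable $G$ with $\|G\|_2\le1$. It bounds $|P(AB)-P(A)P(B)|$ for $A\in\mathcal A$ and $B\in\mathcal B$.

*Lemma A2 Csáki–Fischer (see [3], [20]):* If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $1\le i\le n$, are independent, then

$$\rho\Big(\bigvee_i\mathcal A_i,\ \bigvee_i\mathcal B_i\Big)=\max_i\rho(\mathcal A_i,\mathcal B_i).$$

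## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, pp. 567–583, 1986.

[2] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Dordrecht: Kluwer, 1991, pp. 561–576.

[3] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, pp. 107–144, 2005.

[4] T. Brock and T. Nagler, "Fast rates for nonstationary weighted risk minimization," arXiv:2602.05742, 2026.

[5] J. Dedecker, P. Doukhan, G. Lang, J. R. León, S. Louhichi, and C. Prieur, *Weak Dependence: With Examples and Applications*. New York: Springer, 2007.

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. New York: Academic Press, 1980.

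[7] H. Hang, Y. Feng, I. Steinwart, and J. A. K. Suykens, "Learning theory estimates with observations from general stationary stochastic processes," arXiv:1605.02887, 2016.

[8] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[9] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. 21st ACM Symp. Theory of Computing*, 1989, pp. 12–24.

[10] G. Lecué and M. Lerasle, "Robust machine learning by median-of-means: Theory and practice," *Ann. Statist.*, vol. 48, pp. 906–931, 2020.

[11] E. Lesigne and D. Volný, "Large deviations for martingales," *Stoch. Process. Appl.*, vol. 96, pp. 143–159, 2001.

[12] A. Lovas and M. Tukora, "Robust nonparametric methods for α-mixing sequences via median-of-means," arXiv:2610.15974, 2026.

[13] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, IMS Collections, vol. 5, 2009, pp. 273–292.

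[14] ———, "A Bernstein type inequality and moderate deviations for weakly dependent sequences," *Probab. Theory Related Fields*, vol. 151, pp. 435–474, 2011.

[15] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inform. Theory*, vol. 42, no. 6, pp. 2133–2145, 1996.

[16] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer, 2017.

[17] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003, pp. 76–85.

[18] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, pp. 223–250, 1995.

[19] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Advances in Neural Information Processing Systems 22*, 2009.

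[20] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, pp. 100–113, 1975.
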